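# A Square-Root Law for Projection onto the Leading Eigenvectors with Application to Distributed Spectral Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—A memory term lowers the cost of finding one leading eigenvector from order $1/\gamma$ to order $1/\sqrt\gamma$ matrix-vector products, where $\gamma$ is the eigenvalue gap. Spectral clustering needs the projection onto $K$ leading eigenvectors, for which the standard bounds are $K/\sqrt\gamma$ and $1/\gamma$, up to logarithms. We determine the worst-case cost of this projection. Let a symmetric matrix have its spectrum in $[-1,1]$, a known gap of length $\gamma\le1$, and at most $K$ distinct eigenvalues above the gap. In exact arithmetic, projecting a unit vector with error $e^{-L}\le1/4$ takes $\Theta(\min\{\sqrt{L(K+L)/\gamma},\,L/\gamma\})$ products. When $1\ll L\ll K\ll L/\gamma$, the number is $(1+o(1))\sqrt{2\pi KL/\gamma}$. The lower bound holds for all randomized adaptive algorithms in sufficiently high dimension. The same expressions give the number of rounds needed for entrywise accuracy when nodes exchange unrestricted messages along the graph of the matrix. The optimal order is also attained with one real number per message and no inner products.**

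***Index Terms*—Eigen-value decomposition, spectral projector, polynomial acceleration, spectral clustering, distributed implementation, lower bounds**

## I. Introduction

Lu and Wang [1] showed that one memory term, properly tuned, gives the power method a square-root dependence on the eigenvalue gap $\gamma$. Their intended application was distributed spectral clustering, which involves $K$ eigenvectors. They obtained these one at a time by deflation, and named their simultaneous computation as a further problem. This raises the question of how much acceleration is possible when $K$ is large.

One class of methods computes a basis of the leading eigenspace. Block momentum [2], [3], block Krylov [4] and single-vector Krylov methods [5] have guarantees of $K/\sqrt\gamma$ products up to logarithmic factors, and this order is necessary for a basis [6]. Clustering, however, only needs the projections of a few random vectors [7]. A second class computes projections directly, by approximating a step function [7]–[9]. For a gap in the interior of the spectrum, this takes degree of order $1/\gamma$ [9], [10].

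In the distributed setting, the method of [11] orthogonalizes across the whole network, and the guarantee in [12] uses $4N$ local samples on $N$ nodes. The entries of a spectral projector are known to decay at a rate of order $\gamma$ in the graph distance [13], with refinements for isolated extreme eigenvalues [14]. A sum rule from solid-state physics [15] gives a second-moment bound at the length scale $\sqrt{K/\gamma}$, but neither exponential tails nor an algorithm.

We show that $\sqrt{K/\gamma}$ is the true cost of a projection for $K\le1/\gamma$, and we find the dependence on the accuracy as well. For example, when $K=\gamma^{-1/2}$ both earlier bounds are $\gamma^{-1}$, whereas the cost is $\gamma^{-3/4}$, up to logarithms. Our results are for symmetric matrices with a known gap, in exact arithmetic. We give a centralized algorithm that is optimal including its leading constant when $1\ll L\ll K\ll L/\gamma$, where $e^{-L}$ is the error. We also give a distributed algorithm of optimal order that communicates exactly as the power method does. The matching lower bounds hold on path networks for rounds, and in sufficiently high dimension for products. The main proofs are in the appendix.

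## II. Spectral Projection

We work under the following assumption.

*Assumption G:* The matrix $\mathbf A\in\mathbb R^{N\times N}$ is symmetric, with spectrum in $[-1,a]\cup[b,1]$, where $-1<a<b\le1$ and $\gamma=b-a$. At most $K\ge1$ distinct eigenvalues lie in $[b,1]$.

Let $\chi$ equal $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$, and let $\mathbf P=\chi(\mathbf A)$. An algorithm is given $a,b,K$, a tolerance $\epsilon=e^{-L}$ and a unit vector $\mathbf x$. We consider two models.

- In the *product model*, it multiplies $\mathbf A$ by adaptively chosen vectors. It must return $\mathbf y$ with $\|\mathbf y-\mathbf P\mathbf x\|_2\le\epsilon$.
- In the *network model*, node $i$ holds $x_i$ and row $i$ of $\mathbf A$. In each round it exchanges messages with the nodes $j$ for which $\mathbf A_{ij}\ne0$. It must return $y_i$ with $|y_i-(\mathbf P\mathbf x)_i|\le\epsilon$.

With unit memory coefficient, the scaled iteration of [1] is the Chebyshev recurrence. We write $C_m$ for the Chebyshev polynomial of the first kind, which satisfies

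$$C_m(1+2z^2)=\cosh(2m\operatorname{arsinh}z)\le e^{2mz},\qquad z\ge0. \tag{1}$$

The square-root law has a simple origin. Taking $m$ Chebyshev steps widens the gap to about $m^2\gamma$, but throws some leading eigenvalues far away. There are at most $K$ of these, and each can be removed separately, as is done for outliers in the analysis of conjugate gradients [16]. The total degree is about $m(K+L+L/(m^2\gamma))$, and one optimizes over $m$. Lemma 1 makes this precise. The sharp constant needs a different argument.

## III. Proposed Algorithms

### A. A Filter Adapted to the Leading Eigenvalues

For $0<\epsilon<1$, define

$$H=\log\frac6\epsilon,\qquad T_0=\left\lceil\min\left\{\sqrt{\frac{2H(\pi K+H)}{\gamma}},\ \frac{4H}{\gamma}\right\}\right\rceil. \tag{2}$$

**Theorem 1:** Let $X\subset[-1,a]\cup[b,1]$ be compact, with at most $K$ points in $[b,1]$, where $1\le K\le\infty$.

1. There are $c\in[a,b]$ and a real polynomial $r$ of degree at most $T_0+1$, with only real zeros, such that $r(c)=1$ and $|r|\le\epsilon$ on $X$.
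2. There is a polynomial $p$ of degree at most $T_0$ such that $|p-\chi|\le\epsilon$ on $X$.

*Remark 1.* No separation among the $K$ leading eigenvalues is assumed, and the dimension does not appear.

*Remark 2.* The proof bounds the length of the gap by the capacity of an arc of a hyperbola. It adapts the Herglotz-function method of Deift and Simon [17] and estimates for comb mappings such as [18], both from the spectral theory of Schrödinger operators. The structure of extremal residual polynomials that we use is classical; see [19].

### B. Certified Lanczos Projection

The filter in Theorem 1 depends on unknown eigenvalues, but it can be replaced by a computable one. After $n$ products, define for each real $c$

$$\varrho(c)=\min\{\|r(\mathbf A)\mathbf x\|_2:\ \deg r\le n,\ r(c)=1\}. \tag{3}$$

Let $r_c$ be a minimizer with only real zeros. Let $p_c$, of degree less than $\deg r_c$, interpolate the indicator of $(c,\infty)$ at these zeros, counted with multiplicity. If $q_0,\dots,q_n$ are the orthonormal Lanczos polynomials, then

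$$\varrho(c)^{-2}=\sum_jq_j(c)^2,\qquad r_c=\varrho(c)^2\sum_jq_j(c)q_j.$$

We call the resulting method Certified Lanczos Projection (CLP).

**Algorithm 1** CLP Algorithm

1. Run $n=T_0+1$ Lanczos steps from $\mathbf x$. If the process terminates, return the exact projection.
2. Choose $c\in[a,b]$ that minimizes $\varrho(c)$.
3. **Output:** $\mathbf y=p_c(\mathbf A)\mathbf x$, formed from the stored vectors.

*1) Convergence of CLP:* The zeros of $r_c$ are harmonic Ritz values. Residual-based error bounds for sign and step functions appear in [20], [21]. The bound below has constant one.

**Theorem 2:** Let $\mathbf A$ be any symmetric matrix, and let $\mathbf P_c$ be its spectral projector for $(c,\infty)$ or for $[c,\infty)$. Then

$$\|p_c(\mathbf A)\mathbf x-\mathbf P_c\mathbf x\|_2\le\varrho(c). \tag{4}$$

Under Assumption G, Algorithm 1 returns $\mathbf y$ with $\|\mathbf y-\mathbf P\mathbf x\|_2\le\epsilon$.

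*Remark 3.* One run serves all thresholds. Suppose that $\lambda_j-\lambda_{j+1}\ge\gamma$ for every $j\le K$. Then each of these $K$ gaps contains a point with $\varrho(c)\le\epsilon$. Differences of the corresponding outputs give all $K$ leading eigencomponents of $\mathbf x$ within $2\epsilon$, without deflation.

### C. Power Iteration with Local Decoding

Algorithm 1 uses global inner products. To remove them, we need a filter that vanishes exactly at the eigenvalues outside a known set.

**Lemma 1:** Let $-1<a<b$, $g=\min\{1,(b-a)/(1+a)\}$ and $\epsilon\le1/4$. There are a number $\bar b>a$ and an integer

$$D=O\big(K+\sqrt{L(K+L)/g}\big),$$

both computable from $a,b,K,\epsilon$, with the following property. For any set of at most $K$ points in $(\bar b,\infty)$, some polynomial $f_*$ of degree at most $D$ vanishes on that set and satisfies

$$|f_*-1|\le\epsilon\ \text{ on } I_0=[-1,a],\qquad |f_*|\le\epsilon\ \text{ on } I_1=[b,\bar b].$$

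Here $I_1$ is empty if $\bar b<b$.

After $2D$ power iterations, node $i$ can evaluate $\mathcal L_i(u)=(u(\mathbf A)\mathbf x)_i$ for every polynomial $u$ of degree at most $2D$. Let $S_0$ and $S_1$ be the zeros of $C_{2D}$, mapped affinely to $I_0$ and $I_1$. The node looks for a polynomial $f$ of degree at most $D$ and numbers $z_s$ such that

$$\begin{aligned}
&|f-1|\le\epsilon\ \text{ on }S_0,\qquad |f|\le\epsilon\ \text{ on }S_1,\\
&\mathcal L_i(\lambda^tf)=\sum_{s\in S_0\cup S_1}z_ss^t,\qquad t=0,\dots,D,\\
&\sum_{s\in S_0}|z_s|+\epsilon^{-1}\sum_{s\in S_1}|z_s|\le2.
\end{aligned} \tag{5}$$

This is a linear program with $O(D)$ variables and constraints. We call the method Power iteration with Local Decoding (PLD).

**Algorithm 2** PLD Algorithm

1. Set $\mathbf x^{(0)}=\mathbf x$.
2. For $t=1,\dots,2D$, compute $\mathbf x^{(t)}=\mathbf A\mathbf x^{(t-1)}$. Each node records its own entry.
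3. Each node $i$ finds a solution of (5).
4. **Output:** $y_i=x_i-\mathcal L_i(f)$.

*1) Convergence of PLD:* Different nodes may choose different filters. We compare each chosen filter with $f_*$ through their product, an idea from adaptive signal recovery [22].

**Theorem 3:** Under Assumption G with $\epsilon\le1/4$, the system (5) is feasible at every node, and every solution gives $|y_i-(\mathbf P\mathbf x)_i|\le6\epsilon$. If $K\le L/\gamma$, the number of rounds is $O(T_0)$.

*Remark 4.* If $K>L/\gamma$, the nodes apply the fixed filter of Theorem 1 for $X=[-1,a]\cup[b,1]$. Its degree is $O(L/\gamma)=O(T_0)$. Thus $O(T_0)$ rounds always suffice with one real number per message and no inner products.

*Remark 5.* There is also a bound in terms of the relative gap. Let $\mathbf A$ be positive semidefinite, of any norm, and let $\tau>0$ and $0<g\le1$. Suppose that $(\tau,(1+g)\tau)$ contains no eigenvalue and that at most $K$ distinct eigenvalues lie above it. Apply Lemma 1 to $\mathbf A/\tau-\mathbf I$ with $a=0$ and $b=g$, including $b$ among the points if $b>\bar b$. The polynomial $4f_*(1-f_*)$ equals $1$ somewhere in the gap and has modulus at most $5\epsilon$ on the spectrum. By (4), CLP reaches error $5\epsilon$ with $O(K+\sqrt{L(K+L)/g})$ products.

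## IV. Application to Spectral Clustering

Let $\mathbf A$ be the normalized adjacency matrix of a graph. Spectral clustering represents node $i$ by row $i$ of the matrix of leading eigenvectors. Up to an isometry, this point is $\mathbf P\mathbf e_i$. As in [7], we approximate the representation by projecting random vectors.

**Corollary 1:** Under Assumption G, let $0<\delta<1$. There is $d=O(\delta^{-2}\log N)$ such that, in

$$O\Big(\min\Big\{\sqrt{(K+\log N)\log N/\gamma},\ \log N/\gamma\Big\}\Big)$$

rounds with $d$ real numbers per message, the nodes compute $\mathbf z_i\in\mathbb R^d$ with the following property. With probability at least $1-1/N$, all lengths and pairwise distances of the $\mathbf z_i$ equal those of the $\mathbf P\mathbf e_i$ up to a factor $1\pm\delta$ and an additive error $N^{-2}$.

*Proof:* Draw $d$ vectors with independent uniform entries $\pm1/\sqrt N$. By the Johnson–Lindenstrauss theorem for random signs [23], the $i$th entries of their exact projections, scaled by $\sqrt{N/d}$, preserve all these lengths and distances within $1\pm\delta$ with the stated probability. Apply Theorem 3 or Remark 4 with $\epsilon=N^{-3}/12$. Each $\mathbf z_i$ then moves by at most $6\epsilon\sqrt N\le N^{-2}/2$. ∎

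### A. Distributed implementation

If messages are unrestricted, $T_0$ rounds suffice. Node $i$ collects all rows and inputs within distance $T_0$. It runs Algorithm 1 by itself from $\mathbf e_i$ and returns $\langle p_c(\mathbf A)\mathbf e_i,\mathbf x\rangle$, which has error at most $\epsilon$.

The projector itself is local on the same scale.

**Corollary 2:** Under Assumption G, for every node $i$ and integer $T\ge1$,

$$\Big(\sum_{j:\ \operatorname{dist}(i,j)>T}\mathbf P_{ij}^2\Big)^{1/2}\le6\exp\left(-\frac{\gamma T^2}{2\pi K+T\sqrt{2\gamma}}\right). \tag{6}$$

*Proof:* Call the right side $\epsilon$ and assume $\epsilon<1$. Then $H\le T\sqrt{\gamma/2}$, so $2H(\pi K+H)\le\gamma T^2$ and $T_0\le T$. For the filter $p$ of Theorem 1, the vector $p(\mathbf A)\mathbf e_i$ vanishes beyond distance $T$ and is within $\epsilon$ of $\mathbf P\mathbf e_i$. ∎

## V. Optimality Results

**Theorem 4:** There is an absolute constant $c_0>0$ with the following property. For $K\ge1$, $0<\gamma\le1$ and $0<\epsilon\le1/4$, there are $a,b$ with $b-a=\gamma$ and an integer $T_1\ge c_0T_0$ such that:

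1. In the network model, every randomized algorithm with fewer than $T_1$ rounds fails with probability at least $1/2$ on some input satisfying Assumption G. The network can be taken to be a path, with the matrix known to all nodes.
2. In the product model, for all sufficiently large $N$, every randomized algorithm with fewer than $T_1$ products fails with probability at least $1/2$ on some input satisfying Assumption G.

Moreover, if $L\to\infty$, $L/K\to0$ and $K\gamma/L\to0$, then

$$T_1\sim T_0\sim\sqrt{2\pi KL/\gamma}. \tag{7}$$

Part 2 uses a span version of the reduction to block Krylov methods in [24], [25]. The next result concerns the clustering representation itself, with no input vector.

**Theorem 5:** Let $K\ge2$ and $0<\gamma\le1/3$. Consider weighted paths, with loops allowed, whose normalized adjacency matrices satisfy Assumption G. For suitable $a,b$, estimating $\|\mathbf P\mathbf e_1\|_2^2$ at node $1$ within $1/8$, with probability above $1/2$, takes at least $c_1\min\{\sqrt{K/\gamma},1/\gamma\}-1$ rounds in the worst case. Here $c_1>0$ is absolute.

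Hence the number of rounds in Corollary 1 is optimal up to a factor $O(\log N)$ for small constant $\delta$.

## VI. Conclusions and Discussion

For symmetric matrices with a known gap, we determined the worst-case cost of projecting onto the eigenspaces of $K$ leading eigenvalues, in products and in communication rounds. At fixed accuracy it is of order $\min\{\sqrt{K/\gamma},1/\gamma\}$. The acceleration of [1] therefore fades gradually and disappears only when $K$ reaches $1/\gamma$.

The results assume exact arithmetic. The data in (5) can be badly conditioned, and we make no claim for messages of $O(\log N)$ bits. The product lower bound also needs a dimension that we have not bounded polynomially. Removing these restrictions, and finding the leading constant when $K$ and $L$ are comparable, remain open.

## APPENDIX

### A. Two lemmas on polynomials with real zeros

**Lemma 2:** Let $r$ be a real polynomial with only real zeros and $r(c)=1$. Let $p$, of degree less than $\deg r$, interpolate $\mathbf 1_{(c,\infty)}$ at these zeros, counted with multiplicity. Then $|\mathbf 1_{(c,\infty)}-p|\le|r|$ and $|\mathbf 1_{[c,\infty)}-p|\le|r|$ on $\mathbb R$.

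*Proof:* If $r=1$, then $p=0$ and the claim holds. Otherwise take $c=0$ and write $r(z)=\prod_j(1-z/\theta_j)$. Let $\lambda\ne0$ be real. In Hermite's error formula, deform the contour in the right half-plane to the imaginary axis. This gives

$$\mathbf 1_{(0,\infty)}(\lambda)-p(\lambda)=\frac{r(\lambda)}{\lambda}\cdot\frac1{2\pi}\int_{\mathbb R}\frac{dy}{(1-iy/\lambda)\prod_j(1-iy/\theta_j)}.$$

The integrand is integrable. It is the characteristic function of $\xi_0/\lambda+\sum_j\xi_j/\theta_j$, where the $\xi_j$ are independent standard exponential variables. The last factor is therefore the density of this sum at $0$. That density is at most $|\lambda|$, because the density of $\xi_0/\lambda$ is. The one-sided limits at $\lambda=0$ complete the proof. ∎

**Lemma 3:** Let $q$ be a real polynomial of degree $m\ge1$, with $m$ distinct real zeros and leading coefficient $\pm\kappa$, $\kappa>0$. Suppose that $|q|\ge1$ somewhere between any two consecutive zeros. Suppose also that $1\le|q|\le\cosh h$ on $[a,b]$, where $h\ge0$, and that exactly $j$ zeros exceed $b$. Then, with $\sigma=\frac12(2\kappa)^{1/m}$,

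$$\sigma(b-a)\le\frac{2h}m\sin\frac{\pi j}m+2\Big(\cosh\frac hm-1\Big). \tag{8}$$

*Proof:* We may assume $\cosh h=\max_{[a,b]}|q|$, so $h>0$. Put $\eta=h/m$ and $\theta=\pi j/m$, and let $\mathbb H$ be the open upper half-plane.

There are $m+1$ real points, one of which is $b$, where $q$ alternates in sign and $|q|\ge1$. Hence, for $0<s<\pi$, the polynomial $q-\cos s$ has $m$ real zeros, exactly $j$ of which exceed $b$. Let $\mu$ be the normalized counting measure of these zeros, averaged uniformly over $s$. It has compact support and no mass where $|q|\ge1$. With the principal logarithm, define

$$\varphi(z)=\frac{\log2\kappa}{m}+\int\log(z-\lambda)\,d\mu(\lambda),\qquad z\in\mathbb H.$$

Then $0<\operatorname{Im}\varphi<\pi$ and $\operatorname{Im}\varphi'<0$. The formula for the potential of the arcsine law gives

$$m\operatorname{Re}\varphi=\log2+\frac1\pi\int_0^\pi\log|q-\cos s|\,ds=\log\big|q+\sqrt{q^2-1}\big|,$$

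where the root is chosen to make the modulus at least $1$. By the minimum principle, $\operatorname{Re}\varphi>0$ on $\mathbb H$. On $(a,b)$, the function $\varphi$ has continuous boundary values $t+i\theta$ with $0\le t\le\eta$.

Next we show that $\varphi(\mathbb H)$ omits the slit $\{t+i\theta:0<t\le\eta\}$. Consider the component of $\{\lambda\in\mathbb R:|q(\lambda)|>1\}$ that contains a maximum point of $|q|$ on $[a,b]$. It has a finite endpoint, where $|q|=1$. So every point of the slit equals $\varphi(\lambda)$ for some $\lambda$ in this component. For $z\in\mathbb H$, the quotient $(\varphi(z)-\varphi(\lambda))/(z-\lambda)$ is an average of $\varphi'$ along a segment. It has negative imaginary part, and so $\varphi(z)\ne\varphi(\lambda)$.

The function $\cosh$ maps the half-strip $\{\operatorname{Re}w>0,\ 0<\operatorname{Im}w<\pi\}$ bijectively onto $\mathbb H$. Thus $F=\cosh\varphi$ maps $\mathbb H$ into $\mathbb H\setminus\Gamma$, where

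$$\Gamma=\{\cosh(t+i\theta):|t|\le\eta\}.$$

The boundary values of $F$ on $(a,b)$ lie in $\Gamma$, and $F(iy)/(iy)\to\sigma$ as $y\to\infty$.

The set $\Gamma$ is an arc of a hyperbola or a segment, and it is symmetric about $\mathbb R$. Let $R$ be its logarithmic capacity. Let $\Psi$ be the conformal map of $\mathbb C\setminus\Gamma$ onto $\mathbb C\setminus[-2R,2R]$ with $\Psi(w)/w\to1$ at infinity. By uniqueness, $\Psi$ commutes with conjugation. Being injective, it sends nonreal points to nonreal points. Therefore $G=\Psi\circ F$ maps $\mathbb H$ into $\mathbb H$, with $G(iy)/(iy)\to\sigma$. The Herglotz representation gives

$$\operatorname{Im}G(z)\ge\sigma\operatorname{Im}z.$$

As $z$ tends to a point of $(a,b)$, the value $G(z)$ approaches $[-2R,2R]$. By reflection, $G$ extends analytically across $(a,b)$, and there it takes values in $[-2R,2R]$ and satisfies $G'\ge\sigma$. Hence $\sigma(b-a)\le4R$.

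A rectifiable curve has capacity at most one quarter of its length [26, Sec. 5.3]. Consequently

$$4R\le2\int_0^\eta\sqrt{\sin^2\theta+\sinh^2t}\,dt\le2\eta\sin\theta+2(\cosh\eta-1).\qquad∎$$

### B. Proofs of Theorems 1 and 2

*Proof of Theorem 1:* Part 2 follows from part 1 and Lemma 2. For part 1, write $T=T_0$. By adding $a$ or $b$ if necessary, assume that $X$ has points on both sides of the gap. Let $\bar c=(a+b)/2$. If $|X|\le T+1$, take $r$ vanishing exactly on $X$, with $r(\bar c)=1$.

Otherwise, let $q$ maximize $q(\bar c)$ among polynomials of degree at most $T+1$ with $|q|\le1$ on $X$. A linear functional on a real subspace of $C(X)$ of dimension $T+2$ is a combination of at most $T+2$ point evaluations, with absolute coefficients summing to its norm [27, Ch. 2]. For evaluation at $\bar c\notin X$, exactly $T+2$ nodes $\xi_j$ are needed. The coefficients are then the values $\ell_j(\bar c)$ of the Lagrange basis polynomials. It follows that

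$$q(\xi_j)=\operatorname{sgn}\ell_j(\bar c).$$

There are nodes on both sides of the gap, since otherwise $q=\sum_j|\ell_j|>1$ at the points of $X$ on the other side. Between the two nodes adjacent to the gap, $q=\sum_j|\ell_j|\ge1$. On each of the other $T$ intervals between consecutive nodes, $q$ changes sign, and so it has exactly one zero there. It may have one further zero $\zeta$, which is real and lies outside the convex hull of the nodes. Thus all zeros of $q$ are real and simple, they are separated by nodes, and at most $K$ exceed $b$.

Let $Q=\max_{[a,b]}q$. It suffices to prove $Q\ge1/\epsilon$, for then $r=q/Q$ works. Suppose that $Q<1/\epsilon$, so that $3Q<\cosh H$.

We use Chebyshev's bound: a polynomial of degree $T$ that alternates in sign with modulus at least $1$ at $T+1$ points of $[-1,1]$ has leading coefficient of modulus at least $2^{T-1}$. Our $T+1$ points are the nodes left after deleting one node adjacent to the gap. There are two cases.

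1) Suppose that $\zeta$ is absent or $|\zeta|\ge2$. Put $\tilde q=q$ or $\tilde q(\lambda)=(1+|\zeta|)q(\lambda)/(\lambda-\zeta)$, respectively. Then $|q|\le|\tilde q|\le3|q|$ on $[-1,1]$. Lemma 3 applies to $\tilde q$ with $m=T$, $h=H$ and $\sigma\ge1$.

2) Suppose that $|\zeta|<2$. Chebyshev's bound for $3q(\lambda)/(\lambda-\zeta)$ gives $\kappa\ge2^{T-1}/3$ for the leading coefficient of $q$. Lemma 3 applies to $q$ with $m=T+1$, $h=H$ and $\sigma\ge6^{-1/m}$. Since $(1-1/m)^{2m}\le e^{-2}<1/6$, we have $\sigma\ge(T/m)^2$.

Because $\gamma\le2$, we have $H\le T$. Also $2(\cosh\eta-1)\le1.1\eta^2$ for $0\le\eta\le1$. In both cases (8) therefore gives

$$\gamma T^2\le2H\min\{\pi K,\ T+1\}+1.1H^2. \tag{9}$$

If the first term attains the minimum in (2), this is impossible. Otherwise $T\ge4H/\gamma\ge2H$, and so $T\ge4$. Then (9) gives $\gamma T\le2.5H+0.55H<4H$, which is again impossible. ∎

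*Proof of Theorem 2:* Factor a minimizer in (3) as $\prod_j(1-\alpha_j(\lambda-c))$. Replacing each $\alpha_j$ by its real part does not increase the modulus at any real $\lambda$. So a minimizer with only real zeros exists. Applying Lemma 2 at each eigenvalue gives (4).

Under Assumption G, Theorem 1 gives $\min_{[a,b]}\varrho\le\epsilon$. For every $c\in[a,b]$, one of the two choices of $\mathbf P_c$ is $\mathbf P$. ∎

### C. Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1:* Put $\gamma'=L/(K+L)$ and $m=\lceil\sqrt{\gamma'/g}\rceil$, and define

$$\Phi(\lambda)=\frac12\left[C_m\Big(\frac{2\lambda+1-a}{1+a}\Big)-1\right].$$

This polynomial maps $I_0$ into $[-1,0]$. It is increasing and convex on $[a,\infty)$, with $\Phi(a)=0$ and $\Phi'(a)=m^2/(1+a)$. Hence $\Phi(b)\ge\gamma'$. Define $\bar b>a$ by $\Phi(\bar b)=3$.

Let $y_j>3$ be the images of the given points, and put $u(y)=\prod_j(1-y/y_j)$. Let $v$ be the Taylor polynomial of $1/u$ at $0$, of degree $M=2K+\lceil\log_2(3/\epsilon)\rceil$. The Taylor coefficients are nonnegative, so $0\le uv\le1$ on $[0,3]$. On $[-1,0]$,

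$$|1-uv|\le(4/3)^K\,\frac{2^{-M}}{u(2)}\le4^K2^{-M}\le\epsilon/3.$$

Apply Theorem 1 with $K=\infty$ after rescaling $[-1,3]$ to $[-1,1]$. It yields a polynomial $w$ of degree $O(L/\gamma')=O(K+L)$ with $|w-1|\le\epsilon/3$ on $[-1,0]$ and $|w|\le\epsilon/3$ on $[\gamma',3]$. Then $f_*=(uvw)\circ\Phi$ has the required properties, and its degree is

$$O(m(K+L))=O\big(K+\sqrt{L(K+L)/g}\big).\qquad∎$$

*Proof of Theorem 3:* By the spectral theorem and the Cauchy–Schwarz inequality, $|\mathcal L_i(u)|$ is at most the maximum of $|u|$ on the spectrum. By the Ehlich–Zeller inequality [28], the maximum of a polynomial of degree at most $D$ on $I_k$ is, in modulus, at most $\sqrt2$ times its maximum on $S_k$. Put

$$\|u\|_*=\max\Big\{\max_{S_0}|u|,\ \epsilon\max_{S_1}|u|\Big\}.$$

Take $f_*$ from Lemma 1 for the eigenvalues above $\bar b$. For $\deg u\le D$,

$$|\mathcal L_i(f_*u)|\le\sqrt2(1+\epsilon)\|u\|_*\le2\|u\|_*.$$

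Extend this functional, with the same bound, to all functions on $S_0\cup S_1$. The coefficients of the extension are numbers $z_s$ that solve (5) together with $f_*$.

Now let $f$ come from any solution. Then $|\mathcal L_i(fu)|\le2\|u\|_*$ for $\deg u\le D$. The choice $u=1-f_*$ gives

$$|\mathcal L_i(f)-\mathcal L_i(ff_*)|\le2\epsilon(1+\epsilon)\le3\epsilon.$$

On $I_0$ we have $|ff_*-1|\le\sqrt2\epsilon(1+\epsilon)+\epsilon\le3\epsilon$. On $I_1$ we have $|ff_*|\le\sqrt2\epsilon^2$. At the remaining eigenvalues, $ff_*=0$. So $\mathcal L_i(ff_*)$ is within $3\epsilon$ of $x_i-(\mathbf P\mathbf x)_i$, which proves the error bound.

Finally, $g\ge\gamma/2$, and $K\le L/\gamma$ implies $K\le\sqrt{KL/\gamma}\le L/\gamma$. Hence $D=O(T_0)$. ∎

### D. A hard spectrum

**Lemma 4:** Let $K,\gamma,\epsilon$ be as in Theorem 4. There is a set $X$ as in Theorem 1 for which the least degree $T_1$ of a polynomial within $\epsilon$ of $\chi$ on $X$ satisfies $T_1\ge c_0T_0$. In the limit of Theorem 4, $X$ can be chosen so that (7) holds.

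*Proof:* We start from a symmetric set and pull it back by a Chebyshev polynomial.

*1) A symmetric set.* For an integer $k\ge1$ and $0<\beta<1$, put

$$h=\frac{2k\beta}{1-\beta^2},\qquad Z(y)=C_k\Big(\frac{1+\beta^2-2y^2}{1-\beta^2}\Big),\qquad\omega(y)=(y^2-\beta^2)Z(y).$$

The zero set $Y$ of $\omega$ consists of $\pm\beta$ and $\pm y_1,\dots,\pm y_k$, with $\beta<y_j<1$. The weights $1/\omega'(y)$ annihilate all polynomials of degree at most $2k$. Every such polynomial therefore differs from $\mathbf 1_{y>0}$ somewhere on $Y$ by at least $I/S$, where

$$S=\sum_{y\in Y}\frac1{|\omega'(y)|},\qquad I=\Big|\sum_{y\in Y,\,y>0}\frac1{\omega'(y)}\Big|=\frac1{2\pi}\int_{\mathbb R}\frac{dt}{(t^2+\beta^2)Z(it)}.$$

Direct differentiation and the identity $C_k'(1)=k^2$ give

$$|Z'(y_j)|=\frac{2ky_j}{\sqrt{(y_j^2-\beta^2)(1-y_j^2)}}\ge2k,\qquad\sum_j\frac1{y_j^2-\beta^2}=\frac{2k^2}{1-\beta^2}.$$

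Together with $|\omega'(\pm\beta)|=2\beta$, this shows $S\le(1+h)/\beta$. For $|t|\le\beta/(1+h)$, inequality (1) gives $Z(it)\le e^{h+1}$. The integrand is positive, so restricting to this interval yields

$$\frac IS\ge\frac{e^{-h}}{2\pi e(1+h)^2}\ge\frac{e^{-h}}{18(1+h)^2}. \tag{10}$$

*2) Pulling back.* For an integer $m\ge1$, let $X=C_m^{-1}(Y)$. The preimages of $y=\cos\psi$, $0<\psi<\pi$, are

$$\lambda_l(y)=\cos\frac{\psi+2\pi l}{m},\qquad 0\le l<m.$$

The $k+1$ points $\lambda_0(y)$ with $y>0$ lie above all other points of $X$, across a gap of length

$$2\sin\frac\pi{2m}\,\sin\frac{\arcsin\beta}m\ge\frac{2\beta}{m^2}. \tag{11}$$

Whenever this length is at least $\gamma$, we choose $(a,b)$ inside the gap.

Define the Fejér polynomial $v$, of degree $m-1$, by

$$v(\cos\phi)=\frac{\sin^2(m\phi/2)}{m^2\sin^2(\phi/2)}.$$

It satisfies $0\le v\le1$ on $[-1,1]$ and $\sum_lv(\lambda_l(y))=1$. Also $v(\lambda_0(y))\ge8/\pi^2>4/5$ for $y>0$. Put $s=\lceil L\rceil$ and $w=1-(1-v)^s$, so that $0\le w\le sv$.

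Suppose that $p$ has degree $T$ and $|p-\chi|\le\epsilon$ on $X$. Summation over preimages sends $C_j$ to $mC_{j/m}$ if $m$ divides $j$, and to $0$ otherwise. Hence

$$\hat p(y)=\sum_l(wp)(\lambda_l(y))$$

is a polynomial of degree at most $T/m+s$. On $Y$ it satisfies

$$|\hat p-\mathbf 1_{y>0}|\le s\epsilon+5^{-s}\le(L+2)\epsilon.$$

If $h\le L':=L-3\log(L+2)-3$, this error is smaller than the bound in (10). Then $\deg\hat p>2k$, and so

$$T>m(2k-L-1). \tag{12}$$

*3) The leading constant.* In the limit of Theorem 4, take $k=K-1$ and choose $\beta$ so that $h=L'$. Then $\beta\sim L/(2K)\to0$ and $\beta/\gamma\to\infty$. Take the largest $m$ for which the left side of (11) is at least $\gamma$, so that $m\sim\sqrt{\pi\beta/\gamma}$. Now (12) gives $T_1\ge(1-o(1))\sqrt{2\pi KL/\gamma}$. Since $T_1\le T_0\sim\sqrt{2\pi KL/\gamma}$, we obtain (7).

*4) All other parameters.* First let $L\ge30$, so that $L'\ge L/2$. Put $K'=\min\{K,L/\gamma\}$. Then $T_0=O(\sqrt{L(K'+L)/\gamma})$.

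If $K'\le8L$, use $X=[-1,1-\gamma]\cup\{1\}$. The extremal growth of Chebyshev polynomials and (1) give $(1-\epsilon)/\epsilon\le e^{2T_1\sqrt\gamma}$. Hence $T_1\ge(L-1)/(2\sqrt\gamma)$, which suffices.

If $K'>8L$, take $k=\lfloor K'/4\rfloor$, so that $L+1\le k\le K-1$. Choose $\beta$ with $h=L/2$. Then $\beta\ge L/(5k)$ and $2\beta/\gamma\ge1$. For $m=\lfloor\sqrt{2\beta/\gamma}\rfloor$, the gap (11) is at least $\gamma$, and (12) gives $T_1>mk=\Omega(\sqrt{K'L/\gamma})$.

Finally, for $e^{-30}<\epsilon\le1/4$, use the set constructed for $e^{-30}$. Composition with one fixed polynomial turns an error of $1/4$ into an error of $e^{-30}$. So the degree bound changes only by an absolute factor. ∎

### E. Proofs of Theorems 4 and 5

Take $X$ and $T_1$ from Lemma 4, and let $0\le T<T_1$. Let $E>\epsilon$ be the best uniform error of degree $T$ for $\chi$ on $X$. The alternation theorem gives $n=T+2$ points $\xi_j\in X$ and nonzero weights $w_j$ of alternating sign such that

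$$\sum_j|w_j|=1,\qquad\sum_jw_j\xi_j^t=0\quad(0\le t\le T),\qquad\Big|\sum_jw_j\chi(\xi_j)\Big|=E. \tag{13}$$

*Proof of Theorem 4:* Take $T=T_1-1$. Let $\mathbf J$ be the $n\times n$ Jacobi matrix of the measure $\sum_j|w_j|\delta_{\xi_j}$. It is tridiagonal and satisfies Assumption G. By (13), the function $\xi_j\mapsto\operatorname{sgn}w_j$ has unit norm and is orthogonal to all polynomials of degree at most $T$. Up to sign, it is therefore the last orthonormal polynomial. Hence

$$|\chi(\mathbf J)_{1n}|=E>\epsilon.$$

*1) Network model.* Use $\mathbf A=\mathbf J$ and $\mathbf x=\pm\mathbf e_n$. Nodes $1$ and $n$ are at distance $T_1$. With fewer rounds, the output of node $1$ has the same law for both signs. The two correct values are more than $2\epsilon$ apart, so the algorithm fails with probability at least $1/2$ for one of them.

*2) Product model.* Let $\mathbf B=\mathbf J\oplus\mathbf D$. Here $\mathbf D$ is diagonal, with $T+1$ distinct values in $[-1,a]$, each repeated $M$ or $M+1$ times. Let $\mathbf U$ be a Haar orthogonal matrix, and use the input $\mathbf A=\mathbf U\mathbf B\mathbf U^{\top}$, $\mathbf x=\mathbf U\mathbf e_1$. Fix the random seed of an algorithm that makes at most $T$ products.

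We expose $\mathbf U$ on a growing subspace $\mathcal V$, initially spanned by $\mathbf e_1$. Given the past, $\mathbf U$ is uniform among the orthogonal matrices with the exposed restriction.

Consider a query $\mathbf z$. If its component orthogonal to $\mathbf U\mathcal V$ is nonzero, the preimage of that component has a uniform direction in $\mathcal V^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $\mathbf g_j$, and add it to $\mathcal V$. We then add $\mathbf B\mathbf U^{\top}\mathbf z$ to $\mathcal V$ and expose its image, which is the answer to the query.

Treat the output $\mathbf y$ as a final query with no answer. By induction,

$$\mathbf U^{\top}\mathbf y=p_0(\mathbf B)\mathbf e_1+\sum_{j=1}^{T+1}p_j(\mathbf B)\mathbf g_j,\qquad\deg p_j\le T\quad(0\le j\le T+1).$$

Let $\mathbf z'$ and $\mathbf z''$ be the two blocks of the last sum, and let $\boldsymbol\alpha$ collect the coefficients of $p_1,\dots,p_{T+1}$. By the law of large numbers, the quadratic form $\boldsymbol\alpha\mapsto\|\mathbf z''\|_2^2/M$ converges to a limit as $M\to\infty$. The limit is positive definite because $\mathbf D$ has $T+1$ distinct values. So for some $\nu>0$, with probability tending to one,

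$$\|\mathbf z''\|_2\ge\nu\sqrt M\,\|\boldsymbol\alpha\|_2\quad\text{for all }\boldsymbol\alpha.$$

Also $\|\mathbf z'\|_2\le W\|\boldsymbol\alpha\|_2$ for all $\boldsymbol\alpha$, where the law of $W$ does not depend on $M$.

The vector $p_0(\mathbf B)\mathbf e_1$ is supported on the first $n-1$ coordinates. Success therefore requires $\|\mathbf z''\|_2\le\epsilon$ and $\|\mathbf z'\|_2\ge E-\epsilon$. On the event above, this forces $W\epsilon\ge\nu\sqrt M(E-\epsilon)$. Hence the success probability tends to zero, uniformly over algorithms and seeds. Averaging over the seed gives a fixed input on which the algorithm fails with probability at least $1/2$. ∎

*Proof of Theorem 5:* Use Lemma 4 with parameters $K-1$, $3\gamma$ and $1/4$. Take (13) with $T$ the largest even integer below $T_1$. Move the points and the gap by $\lambda\mapsto(1+\lambda)/3$, and define

$$\mu_\pm=\tfrac12\delta_1+\sum_{\pm w_j>0}|w_j|\,\delta_{(1+\xi_j)/3}.$$

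These are probability measures on $[0,1]$ with the same number of atoms and the same moments through degree $T$. Each has at most $K$ atoms above a common gap of length $\gamma$. Their masses above the gap differ by more than $1/4$. For their Jacobi matrices $\mathbf J_\pm$, these masses are the values of $\|\mathbf P\mathbf e_1\|_2^2$.

Each $\mathbf J_\pm$ is positive semidefinite with positive entries next to the diagonal, so it is entrywise nonnegative. Its largest eigenvalue is $1$. Let $\mathbf u$ be the corresponding positive eigenvector, with $u_1=1$. The path with weights $u_i(\mathbf J_\pm)_{ij}u_j$ has degrees $u_i^2$, so its normalized adjacency matrix is $\mathbf J_\pm$.

The common moments determine the first $T/2$ rows of the two matrices. Through the eigenvector recurrence, they also determine all weights incident to the first $T/2$ nodes. Node $1$ therefore cannot distinguish the two graphs in fewer than $T/2$ rounds, and no output is within $1/8$ of both correct values. Since $T/2\ge T_1/2-1$, the theorem follows from Lemma 4. ∎
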